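# A polynomial horizon for total unimodularity of infinite stationary systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Total unimodularity makes the extreme points of an infinite horizon linear system with integer data integer valued, but it is a condition on all finite horizons at once. Consider a staircase matrix that is stationary after an arbitrary first period and has at most $n$ rows and columns per period. We show that it is totally unimodular if and only if its truncation to $N(n)$ periods is, where $N(n)$ is bounded by a polynomial in $n$. The property can therefore be decided in polynomial time from the blocks of the matrix, although the degree of our polynomial is very large. The proof rests on a characterization of finite matrices: a $0,\pm1$ matrix is totally unimodular if and only if an explicit system of linear equations of polynomial size is solvable modulo 2. As an application, one can decide in polynomial time whether a stationary staircase system of inequalities in nonnegative variables has only integer extreme points for every integer right-hand side. If terminal constraints are added, deciding total unimodularity for all horizons becomes coNP-hard.

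**Key words.** Infinite dimensional total unimodularity, extreme points, staircase systems, regular matroids, polynomial time.

## 1 Introduction

Many infinite horizon planning models combine a fixed technology with demands, capacities and costs that change over time. Their constraint matrix repeats a few blocks forever. Cross, Romeijn, and Smith (1997) call an infinite matrix totally unimodular when all its finite square submatrices are. They prove that a compact, extendable, lower block-triangular system with such a matrix and an integer right-hand side has integer extreme points. This gives integer optimal plans in production planning and equipment replacement. Romeijn, Sharma, and Smith (2006) obtain integrality for flows in infinite networks.

To use such a result one must verify total unimodularity for every horizon. For a network this is automatic. For a general technology one can test the horizons $1,2,3,\ldots$ in turn, by the algorithms of Seymour (1980) and Truemper (1990), but one needs to know when to stop.

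We show that one can stop after polynomially many periods. If a staircase matrix is stationary from its second period on and has at most $n$ rows and columns per period, then any failure of total unimodularity appears within $N(n)$ periods, where $N(n)$ is polynomially bounded (theorem 4.4). Recognition is thus possible in polynomial time. The degree of the polynomial is an absolute constant, but it is very large, and we make no claim of practical efficiency.

Decidability alone is not the difficulty. The truncations have bounded branch-width, so the finite automata of Hliněný (2006) can be applied to them, but a pumping argument yields no polynomial bound. Many problems on periodic structures are PSPACE-complete (Orlin, 1981), and our problem becomes coNP-hard once terminal constraints are allowed (theorem 5.4). Polynomial algorithms are known for several periodic graph problems, such as dynamic network flows (Orlin, 1984) and planarity (Iwano and Steiglitz, 1988). We know of no earlier one for total unimodularity.

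Our approach is to make total unimodularity linear. Camion (1965) characterized it by a congruence for each of the exponentially many Eulerian submatrices. We show that, when these congruences hold, they all follow from one polynomial identity of degree eight over $\mathbb F_2$ (theorem 3.7). The existence of this identity is a system of linear equations. The closest earlier result is due to Geelen and Gerards (2013), who characterize graphic matroids by linear equations over $\mathbb F_2$. We then use linearity to cut a violation of arbitrary length into short pieces. The pieces need not be submatrices, but the identity still applies to them.

Section 2 sets up the framework, section 3 proves the algebraic characterization, and section 4 proves the horizon bound. Section 5 applies it to extreme points and shows its limits.

## 2 Mathematical framework

### 2.1 Stationary staircase matrices

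Let $A=(A_{ts})_{t,s\ge1}$ be a lower block-triangular integer matrix with finite blocks. The rows of block row $t$ and the columns of block column $t$ belong to *period* $t$. We write $A^N$ for the submatrix on the first $N$ periods. Thus $A$ is totally unimodular exactly when every $A^N$ is.

**Definition 2.1** *The matrix $A$ is a* stationary staircase matrix of size $n$ *if each period has at most $n$ rows and columns in total, $A_{ts}=0$ unless $t-s\in\{0,1\}$, and $A_{t+1,s+1}=A_{ts}$ whenever $s\ge2$.*

Such a matrix is specified by listing $A_{11},A_{21},A_{22},A_{32}$. The definition also covers matrices with lags at most $L$ whose coefficients repeat every $P$ periods after the first $T\ge1$ periods. One merges the first $T$ periods, and then successive groups of $P\lceil L/P\rceil$ periods. For $L\ge 1$ this multiplies the size by at most $\max(T,L+P)$.

### 2.2 Camion's criterion

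A submatrix is *Eulerian* if each of its rows and columns has an even number of nonzero entries.

**Theorem 2.2** (Camion, 1965) *A finite $0,\pm1$ matrix is totally unimodular if and only if the entries of every Eulerian submatrix sum to a multiple of 4.*

The theorem is often stated for square submatrices. Padding with zero rows or columns gives the form above.

Let $A=(a_{ij})$ be a $0,\pm1$ matrix, with disjoint index sets for its rows and columns. Introduce a variable $u_i$ for each row and a variable $v_j$ for each column. Over $\mathbb F_2$, define

$$q_i=u_i\sum_j|a_{ij}|v_j,\qquad q_j=v_j\sum_i|a_{ij}|u_i,$$

$$\beta_j=v_j^2\Big(\sum_{i<i'}|a_{ij}a_{i'j}|\,u_iu_{i'}+\sum_{i:\,a_{ij}=-1}u_i^2\Big).$$

Let $I_A$ be the ideal generated by all $q_i$ and $q_j$. For finite $A$, put $\beta_A=\sum_j\beta_j$.

**Lemma 2.3** *Let $A$ be finite. The common zeros over $\mathbb F_2$ of the $q_i$ and $q_j$ are the incidence vectors $(u,v)$ of Eulerian submatrices. At such a point, $\beta_A$ equals half the sum of the entries, modulo 2. Hence $A$ is totally unimodular if and only if $\beta_A$ vanishes at all these points.*

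**Proof:** The first claim is immediate. Suppose that column $j$ of an Eulerian submatrix has $r$ entries $+1$ and $s$ entries $-1$. Since $r+s$ is even,

$$\beta_j=\binom{r+s}{2}+s\equiv\frac{r-s}{2}\pmod 2 .$$

Sum over the columns and apply theorem 2.2. □

### 2.3 Binary matroids

A binary matroid $M$ on a finite set $E$ is given by its space of *cycles* $Z\subseteq\mathbb F_2^E$ and its space of *cocycles* $Y=Z^\perp$. A *triangle* is a circuit with three elements. The matroid is *graphic* if $Z$ is the cycle space of a graph, and *cographic* if $Z$ is the cut space of a graph. See Oxley (2011) for background.

A finite matrix $A$, reduced modulo 2, defines a matroid $M_A$ on its rows and columns by

$$Y=\{(u,A^{\mathsf T}u)\},\qquad Z=\{(Av,v)\}.\tag{1}$$

Every binary matroid has this form. It is *regular* if $A$ can be chosen totally unimodular.

Let binary matroids $M_k$ be indexed by the nodes of a tree, where only adjacent nodes may share elements. Their *sum* has as its ground set $E$ the unshared elements. Its cycles are the restrictions to $E$ of families $(z^k)$ of cycles that agree on shared elements.

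The cocycles of the sum have the same description. Indeed, let $W$ be the direct sum of the cycle spaces, and let $D$ be the space of all families of vectors that agree on shared elements. A vector $y\in\mathbb F_2^E$ is a cocycle exactly when $(y,0)\in(W\cap D)^\perp=W^\perp+D^\perp$. The space $D^\perp$ consists of the agreeing families that vanish on $E$, which proves the claim.

We use the decomposition theorem of Seymour (1980). The tree form in (ii) is theorem 6 of Aprile and Fiorini (2022, arXiv numbering).

**Theorem 2.4** *Every regular matroid $M$ satisfies one of the following.*

*(i) $M$ is the sum of two regular matroids, each with fewer elements than $M$, that share at most one element.*

*(ii) $M$ is a sum of graphic and cographic matroids along a tree, and any two adjacent ones share exactly three elements, which form a triangle of both.*

*(iii) $M$ is the matroid $R_{10}$. It has no loops or coloops, deleting any element leaves a graphic matroid, and contracting any element leaves a cographic matroid.*

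## 3 An algebraic certificate

Let $M$ be a binary matroid. Write $y_e,z_e$ for the coordinate functions on $Y\times Z$, and put $q_e=y_ez_e$. Orthogonality gives

$$\sum_{e\in E}q_e=0.\tag{2}$$

A pair $(y,z)$ is *disjoint* if every $q_e$ vanishes on it. Let $R(M)$ be the polynomial ring over $\mathbb F_2$ in linear coordinates on $Y$ and $Z$, and let $I(M)$ be the ideal generated by the $q_e$. By (1), $I(M_A)=I_A$.

A quadratic form over $\mathbb F_2$ is determined by its values. The same therefore holds for forms of bidegree $(2,2)$ on $Y\times Z$, and we identify these forms with functions. The identification respects linear substitutions. Define two spaces of such forms:

$$J(M)=\{g:g\in I(M)\},\qquad K(M)=\{g:g^2\in I(M)\}.$$

Both are linear spaces, because the characteristic is 2. Moreover $J(M)\subseteq K(M)$, and every member of $K(M)$ vanishes on disjoint pairs.

Call a function *bi-affine* if it is affine in $y$ and in $z$ separately. If the $p_e$ are bi-affine, then the function $\sum_eq_ep_e$ belongs to $J(M)$. This is because $q_e=q_ey_e=q_ez_e$ as functions, so each $p_e$ can be replaced by a bilinear function. Until the proof of lemma 3.6, all identities are identities of functions.

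**Definition 3.1** *A* Camion function *of $M$ is a function $g:Y\times Z\to\mathbb F_2$ that is additive in $z$ and satisfies*

$$g(y+y',z)=g(y,z)+g(y',z)+\sum_{e\in E}y_ey'_ez_e.\tag{3}$$

A Camion function is quadratic in $y$ and linear in $z$. A linear function equals its square, so a Camion function is a form of bidegree $(2,2)$. Adding a bilinear function to it gives another Camion function.

**Lemma 3.2** *For every finite $0,\pm1$ matrix $A$, the form $\beta_A$ is a Camion function of $M_A$.*

**Proof:** Additivity in $v$ is clear. The polarization in $u$ of the bracket in $\beta_j$ is

$$\sum_{i\ne i'}|a_{ij}a_{i'j}|\,u_iu'_{i'}=y_jy'_j+\sum_i|a_{ij}|\,u_iu'_i .$$

Multiplying by $v_j$ and summing over $j$ gives $\sum_jy_jy'_jz_j+\sum_iy_iy'_iz_i$. □

The next lemma allows us to ignore signs. Its proof follows the classical argument for the uniqueness of totally unimodular signings.

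**Lemma 3.3** *If two Camion functions of $M$ vanish on all disjoint pairs, then their difference is a linear combination of the $q_e$. In particular, it lies in $J(M)$.*

**Proof:** Write $M=M_A$ for a binary matrix $A$. The difference is a bilinear function $\sum b_{ij}u_iv_j$ that vanishes on Eulerian submatrices. A single zero entry is an Eulerian submatrix, so $b_{ij}=0$ whenever $a_{ij}=0$.

Consider the bipartite graph of nonzero entries of $A$. A chordless cycle in it spans an Eulerian submatrix, so the $b_{ij}$ sum to zero around that cycle. Chordless cycles span the cycle space. Hence there are scalars with $b_{ij}=\lambda_i+\lambda_j$ on every edge, and the difference equals $\sum_e\lambda_eq_e$. □

We next construct Camion functions for the pieces in theorem 2.4(ii). For cographic pieces we need a graph in which the shared triangles do not cross. Aprile and Fiorini (2022) deal with a similar difficulty. We write $\delta(X)$ for the cut of a vertex set $X$, and say that an edge is *inside* $X$ if both its ends are in $X$.

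**Lemma 3.4** *Let $M$ be cographic, and let $\mathcal T$ be a family of pairwise disjoint triangles. There are a graph $H$ with cut space $Z$ and vertex sets $X_T$ with $T=\delta(X_T)$ such that, for all $T,T'\in\mathcal T$, either all or none of the edges of $T'$ are inside $X_T$.*

**Proof:** Delete the loops of $M$ and keep one element of each parallel class. Represent the result as the cographic matroid of a connected graph $H_0$, and fix a root vertex. Every nonempty cut of $H_0$ has at least three edges. Each $T$ corresponds to a cut $\delta(X_T)$ with three edges, where $X_T$ avoids the root.

Any two of these sets $X,X'$ are nested or disjoint. Otherwise they divide the vertices into four nonempty parts. The cuts of these parts have total size at most 12, so each has size 3. Then $\delta(X)$ is the symmetric difference of two cuts of size 3 and has even size, a contradiction.

Choose a linear order on $\mathcal T$ with $T'\prec T$ whenever $X_{T'}\subsetneq X_T$. Replace each edge $rr'$ of $H_0$ by a path consisting of its parallel class. Starting from $r$, list the elements of the class as follows:

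1. those in triangles $T$ with $r\in X_T$, in increasing order;
2. those in no triangle of $\mathcal T$;
3. those in triangles $T$ with $r'\in X_T$, in decreasing order.

Attach the loops of $M$ as pendant edges at the root. The resulting graph $H$ has cut space $Z$.

Enlarge $X_T$ by the new vertices on paths with both ends in $X_T$. On each of the three paths leaving $X_T$, also add the new vertices met before the edge of $T$. Then $\delta(X_T)=T$. By the order on each path, an edge of $T'$ is inside $X_T$ exactly when $T'\prec T$ and the original sets satisfy $X_{T'}\subseteq X_T$. This condition does not depend on the edge. □

Given such a family $\mathcal T$, call its triangles and the remaining single elements *classes*. For a class $C$, put $q_C=\sum_{e\in C}q_e$.

**Lemma 3.5** *Let $M$ be graphic or cographic, and let $\mathcal T$ be a family of pairwise disjoint triangles. Mark one element in each triangle, and let $Z_0$ be the space of cycles that vanish on all marked elements. Then $M$ has a Camion function whose restriction to $Y\times Z_0$ is*

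$$\sum_Cq_Cp_C,\qquad\text{with every }p_C\text{ bi-affine}.\tag{4}$$

**Proof:** Write each triangle as $T=\{a,b,c\}$, with $c$ marked. On $Y\times Z_0$ we have $q_c=0$ and $q_T=q_a+q_b$.

Suppose first that $M$ is graphic, so that $Y$ is the cut space of a graph. Choose vertex labels $\pi_r$ that depend linearly on $y$ and satisfy $y_e=\pi_r+\pi_s$ for every edge $e=rs$. Orient the edges, write $e^-$ for the tail of $e$, and put

$$g=\sum_eq_e\,\pi_{e^-}.\tag{5}$$

This is additive in $z$. For an edge $e=rs$ with tail $r$,

$$y_e\pi'_r+y'_e\pi_r=y_ey'_e+\pi_r\pi'_r+\pi_s\pi'_s .$$

Multiply by $z_e$ and sum. The last two terms cancel because $z$ has even degree at every vertex. This proves (3) for any orientation. In each triangle, orient $a$ and $b$ away from their common vertex $r$. The triangle then contributes $q_T\pi_r$ on $Y\times Z_0$, which gives (4).

Now suppose that $M$ is cographic, and take $H$ from lemma 3.4. Orient the edges of each $T$ out of $X_T$. Let $g_1$ be given by (5), with the labels now depending linearly on the cut $z$. By the computation above, $g_1$ is additive in $y$, and its polarization in $z$ is $\sum_ey_ez_ez'_e$.

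Fix an order on $E$, identify vectors with their supports, and put

$$g_2=\sum_{e<f}q_eq_f=\tfrac12|y\cap z|\bmod 2 .$$

Counting symmetric differences shows that $g_2$ has polarization $\sum_ey_ey'_ez_e$ in $y$ and polarization $\sum_ey_ez_ez'_e$ in $z$. Therefore

$$g=g_1+g_2+\sum_{T\in\mathcal T}q_{a}$$

is a Camion function, where $a$ denotes the first element of $T$. On $Y\times Z_0$,

$$g_2+\sum_Tq_a=\sum_{C<C'}q_Cq_{C'}+\sum_T(q_aq_b+q_a)=\sum_{C<C'}q_Cq_{C'}+\sum_Tq_Tq_a ,$$

for any order on the classes. This has the form (4).

It remains to treat the contribution of a triangle $T$ to $g_1$. Put $\xi=\pi_{a^-}+\pi_{c^-}$ and $\eta=\pi_{b^-}+\pi_{c^-}$. The contribution is $q_T\pi_{c^-}+q_a\xi+q_b\eta$.

Let $Q$ be the sum of $q_e$ over the edges inside $X_T$. By lemma 3.4, $Q$ is a sum of some of the $q_C$. The vector $y$ has even degree at every vertex, and $y_c=y_a+y_b$. Hence

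$$Q=y_a\pi_{a^-}+y_b\pi_{b^-}+y_c\pi_{c^-}=y_a\xi+y_b\eta .$$

Using $y_aq_a=q_a$ and $y_bq_b=q_b$, we obtain

$$q_a\xi+q_b\eta=q_T\,(y_a\xi)+Q\,q_b .$$

The multipliers $y_a\xi$ and $q_b$ are bilinear, so this too has the form (4). □

**Lemma 3.6** *Every regular matroid $M$ has a Camion function in $K(M)$.*

**Proof:** We use induction on $|E|$ and the three cases of theorem 2.4.

In cases (i) and (ii), choose linear maps $y\mapsto(y^k)$ and $z\mapsto(z^k)$ that extend cocycles and cycles of $M$ to agreeing families. If each $g_k$ is a Camion function of $M_k$, then

$$g(y,z)=\sum_kg_k(y^k,z^k)$$

is a Camion function of $M$, since each shared element contributes twice to (3).

Let $T$ be the set shared along an edge of the tree, and sum (2) over the nodes on one side of that edge. We find that

$$q_T=\sum_{e\in T}y^k_ez^k_e\ \text{ is a sum of forms }q_e\text{ with }e\in E.\tag{6}$$

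In case (i), $T$ has at most one element. By (6), the substitution maps $I(M_k)$ into $I(M)$, and so maps $K(M_k)$ into $K(M)$. The induction hypothesis gives $g\in K(M)$ for suitable $g_k$.

In case (ii), the shared triangles in each $M_k$ are pairwise disjoint. Mark an element $c$ in each shared triangle $T$. Add $z^k_c$ times the incidence vector of $T$ to the cycles at both nodes that share $T$. This keeps the extension linear and makes it vanish on all marked elements. Take $g_k$ from lemma 3.5. Then (4) and (6) give $g\in J(M)$.

In case (iii), write $M=M_A$ with $A$ totally unimodular, and let $g=\beta_A$. By lemmas 2.3 and 3.2, $g$ is a Camion function that vanishes on disjoint pairs. Fix an element $e$.

Since $e$ is not a coloop, $R(M)/(z_e)$ is the ring $R(M\setminus e)$, and $I(M)$ maps onto $I(M\setminus e)$. The image of $g$ is a Camion function of $M\setminus e$ that vanishes on disjoint pairs. As $M\setminus e$ is graphic, lemma 3.5 with $\mathcal T=\emptyset$ and lemma 3.3 place this image in $J(M\setminus e)$. Thus $g\in I(M)+(z_e)$.

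The same argument for the cographic matroid $M/e$ gives $g\in I(M)+(y_e)$. Multiplying the two relations in $R(M)$, we conclude that

$$g^2\in I(M)+(y_ez_e)=I(M).$$

□

This brings us to the first main result.

**Theorem 3.7** *A finite $0,\pm1$ matrix $A$ is totally unimodular if and only if $\beta_A^2\in I_A$.*

**Proof:** If $\beta_A^2\in I_A$, then $\beta_A$ vanishes at every common zero of the generators, and lemma 2.3 applies.

Conversely, let $A$ be totally unimodular. Then $\beta_A$ is a Camion function of the regular matroid $M_A$, and it vanishes on disjoint pairs. By lemmas 3.3 and 3.6, it differs from a member of $K(M_A)$ by a member of $J(M_A)$. Hence it lies in $K(M_A)$. □

**Remark:** The condition reads $\beta_A^2=\sum_eq_ep_e$, where the $p_e$ are unknown forms of bidegree $(3,3)$. For a matrix with $r$ rows and $s$ columns, this is a system of $O(r^4s^4)$ linear equations over $\mathbb F_2$ in $O((r+s)r^3s^3)$ unknowns. Seymour's theorem enters the proof, but no decomposition is needed to write down or solve the system.

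## 4 Reduction to a polynomial horizon

### 4.1 Designs

Let $A$ be a stationary staircase matrix of size $n$ with entries $0,\pm1$. Let $R$ be the polynomial ring over $\mathbb F_2$ in all the variables $u_i,v_j$, and let $I=I_A$. Each variable has the period of its row or column. The *shift* $\sigma$ sends each variable of period $t\ge2$ to its copy in period $t+1$.

Let $Q_t$ consist of the $q_j$ for columns of period $t$ and the $q_i$ for rows of period $t+1$. Add the $q_i$ for rows of period 1 to $Q_1$. These sets generate $I$. The forms in $Q_t$ involve only periods $t$ and $t+1$, and $Q_{t+1}=\sigma Q_t$ for $t\ge2$.

The following notion comes from proof complexity (see Buss, 1998). We add a finiteness requirement.

**Definition 4.1** *A* design of degree $k\ge1$ *is a linear functional $\Xi$ on the forms of degree $k$ in $R$ that vanishes on those in $I$ and is nonzero on only finitely many monomials. These monomials are its* support. *The design* lives on *a set of periods if all variables in its support belong to those periods.*

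Evaluation at the incidence vector of a finite Eulerian submatrix is a design. Unlike Eulerian submatrices, the designs of a given degree form a linear space. We use two further operations.

*Contraction.* If $\Xi$ has degree $k$ and $\varphi$ is a form of degree $j<k$, then $\Xi_\varphi(f)=\Xi(\varphi f)$ defines a design of degree $k-j$.

*Product.* Let $\Theta$ live on the periods before $s$, and let $\Lambda$ live on the periods after $s$. Put

$$(\Theta*\Lambda)(mm')=\Theta(m)\Lambda(m')$$

for monomials $m$ before $s$ and $m'$ after $s$ of the appropriate degrees. Put $\Theta*\Lambda=0$ on all other monomials.

The product is a design. Once the variables of period $s$ are set to zero, each generator of $I$ lies entirely on one side of $s$. Its multiples are then annihilated by the factor on that side.

### 4.2 Decomposition of designs

For a monomial $m$, let $h_1(m)\ge h_2(m)\ge\cdots$ be the periods of its factors, counted with multiplicity. Call $m$ *$(j,d)$-tight* if $h_1(m)-h_j(m)\le d$. Call a design $(j,d)$-tight if every monomial in its support is.

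The first lemma is a version of the standard argument by which a linear system is steered to rest in boundedly many steps (compare Forney, 1975).

**Lemma 4.2** *Let $p=(n(d+1))^j$, $\ell=p+d$ and $c\ge\ell+3$. Let $\Psi$ be a design of degree $j$ that lives on $[1,c]$. Suppose that every monomial in its support with $h_1\ge c-p$ is $(j,d)$-tight. Then there is a $(j,d)$-tight design $\Lambda$ of degree $j$ that lives on $[c-\ell,c]$ and agrees with $\Psi$ on all monomials with $h_1=c$.*

**Proof:** There are at most $p$ tight monomials $m$ of degree $j$ with $h_1(m)=c$. For $0\le i\le p$, let $w_i$ be the vector of values $\Psi(\sigma^{-i}m)$ on these monomials. These $p+1$ vectors are dependent. So for some $r\le p$,

$$\sum_{i=0}^r\lambda_iw_{r-i}=0,\qquad\lambda_0=1.\tag{7}$$

For a monomial $m$ with $h_1(m)\ge c-r$ and no factor of period 1, define

$$\Lambda(m)=\sum_{i=0}^r\lambda_i\Psi(\sigma^im).$$

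Put $\Lambda(m)=0$ otherwise. By the hypotheses on $\Psi$, the functional $\Lambda$ is tight, lives on $[c-\ell,c]\subseteq[3,\infty)$, and agrees with $\Psi$ when $h_1=c$. By (7), it vanishes when $h_1=c-r$.

It remains to show that $\Lambda(qm)=0$ for $q\in Q_s$ and every monomial $m$ of degree $j-2$. If $s=1$, or if $m$ has a factor of period 1, then every monomial of $qm$ has a factor of period at most 2, and the claim is clear.

Otherwise, let $t$ be the maximum of $s$ and the periods in $m$. Every monomial of $qm$ has $h_1\in\{t,t+1\}$. If $t<c-r$, then $\Lambda$ vanishes on all of them. If $t\ge c-r$, then

$$\Lambda(qm)=\sum_i\lambda_i\Psi(\sigma^i(qm))=0,$$

because $\sigma^i(qm)\in I$. □

Define numbers $\rho_1,\rho_2,\ldots$ recursively. Given $\rho_1,\ldots,\rho_{k-1}$, put $d_1=0$ and

$$\ell_j=(n(d_j+1))^j+d_j\quad(j\le k),\qquad d_{j+1}=\ell_j+\rho_{k-j}+1\quad(j<k),\qquad\rho_k=\ell_k+1.\tag{8}$$

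For each fixed $k$, the number $\rho_k$ is a polynomial in $n$. Call a design *$\rho$-narrow* if it lives on an interval of the form $[s,s+\rho]$.

**Lemma 4.3** *Every design of degree $k$ is a finite sum of $\rho_k$-narrow designs and of products $\Theta*\Lambda$ in which $\Lambda$ is $\rho_k$-narrow.*

**Proof:** We use induction on $k$. The statement for a smaller degree $k'$ has the following consequence.

> $(*)$ For every design of degree $k'$ and every $a\ge1$, there is a design that lives on $[1,a+\rho_{k'}]$ and agrees with it on all monomials in periods at most $a$.

To see this, decompose the design and discard each summand whose narrow factor lives on the periods after $a$. A narrow summand counts as its own narrow factor. The discarded summands vanish on the monomials in question, and the others live on $[1,a+\rho_{k'}]$.

Now let $\Xi$ have degree $k$. It is trivially $(1,d_1)$-tight. Suppose that it is $(j,d_j)$-tight for some $j<k$. We make it $(j+1,d_{j+1})$-tight by subtracting products.

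Call a monomial *bad* if $h_1-h_{j+1}>d_{j+1}$. Let $c$ be the largest value of $h_1$ among the bad monomials in the support of $\Xi$, and put $a=c-d_{j+1}-1$. Then

$$a\ge1,\qquad c\ge\ell_j+3,\qquad a+\rho_{k-j}=c-\ell_j-2.$$

Let $m$ be any monomial of degree $k-j$ in periods at most $a$. We check that $\Xi_m$ satisfies the hypotheses of lemma 4.2 with $d=d_j$. Suppose that $\Xi(mm')\ne0$. Since $m'$ has only $j$ factors, $h_{j+1}(mm')\le a$.

* If $h_1(m')>c$, then $mm'$ is bad, contrary to the choice of $c$. So $\Xi_m$ lives on $[1,c]$.
* If $h_1(m')\ge c-(\ell_j-d_j)$, then tightness of $\Xi$ puts the $j$ latest factors of $mm'$ in periods at least $c-\ell_j>a$. These are the factors of $m'$, so $m'$ is tight.

Consider all $(j,d_j)$-tight designs of degree $j$ that live on $[c-\ell_j,c]$. Let $U$ be the finite dimensional space of their restrictions to monomials with $h_1=c$. Choose such designs $\Lambda_1,\ldots,\Lambda_r$ whose restrictions form a basis of $U$. Choose linear combinations $\varphi_1,\ldots,\varphi_r$ of these monomials that form a dual basis. By lemma 4.2, the restriction of $\Xi_m$ lies in $U$. Hence

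$$\Xi(mm')=\sum_i\Xi(m\varphi_i)\,\Lambda_i(m')\qquad\text{whenever }h_1(m')=c.\tag{9}$$

By $(*)$, there is a design $\Theta_i$ that lives on $[1,c-\ell_j-2]$ and agrees with $\Xi_{\varphi_i}$ on all monomials in periods at most $a$. Period $c-\ell_j-1$ separates $\Theta_i$ from $\Lambda_i$, so we may form

$$\Xi'=\Xi-\sum_i\Theta_i*\Lambda_i .$$

The subtracted designs are $(j,d_j)$-tight and live on $[1,c]$.

A bad monomial with $h_1=c$ can be written as $mm'$, where $m'$ consists of its $j$ latest factors and $m$ lies in periods at most $a$. On it, $\Theta_i*\Lambda_i$ takes the value $\Theta_i(m)\Lambda_i(m')$. This includes the case where $m'$ has a factor before period $c-\ell_j$, since both values are then zero. By (9), $\Xi'(mm')=0$.

Thus $\Xi'$ is still $(j,d_j)$-tight, and every bad monomial in its support has $h_1<c$. After finitely many repetitions no bad monomial remains.

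Applying this for $j=1,\ldots,k-1$ leaves a $(k,d_k)$-tight design. Let $c$ be the latest period in its support. If $c\ge\ell_k+3$, subtract the design given by lemma 4.2. This preserves tightness and lowers $c$. Eventually the remainder lives on $[1,\ell_k+2]$. Since $\ell_j\le\ell_k=\rho_k-1$, the remainder and all the designs $\Lambda$ used along the way are $\rho_k$-narrow. □

### 4.3 The horizon theorem

Put $N(n)=\rho_8+3$. By (8), this is a polynomial in $n$ that does not otherwise depend on the matrix.

**Theorem 4.4** *A stationary staircase matrix $A$ of size $n$ is totally unimodular if and only if $A^{N(n)}$ is totally unimodular.*

**Proof:** Necessity is trivial. Let $N=N(n)$, and suppose that $A^N$ is totally unimodular. All four blocks occur in $A^N$, so $A$ has entries $0,\pm1$. For a design $\Xi$ of degree 8, define

$$\langle\Xi\rangle=\sum_j\Xi(\beta_j^2),$$

where $j$ runs over all columns. Only finitely many terms are nonzero. We claim that $\langle\Xi\rangle=0$. By lemma 4.3, it suffices to consider products and narrow designs.

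Every monomial in the support of a product has factors on both sides of a separating period. Every monomial of $\beta_j^2$ lies within two consecutive periods. So the claim holds for products.

Suppose next that $\Xi$ lives on $[1,N]$. Setting all later variables to zero does not change the values of $\Xi$. This substitution sends $\sum_j\beta_j^2$ to $\beta_{A^N}^2$, and it maps $I$ onto $I_{A^N}$. By theorem 3.7, $\beta_{A^N}^2$ is the image of a form of degree 8 in $I$. Hence $\langle\Xi\rangle=0$.

Finally, suppose that $\Xi$ lives on $[s,s+\rho_8]$ with $s\ge4$. Put $\Xi'(m)=\Xi(\sigma m)$ if $m$ has no factor of period 1, and $\Xi'(m)=0$ otherwise. Then $\Xi'$ lives on $[s-1,s-1+\rho_8]\subseteq[3,\infty)$. It annihilates the multiples of $Q_1$ for this reason, and the multiples of the other generators by stationarity. So it is a design.

Moreover $\langle\Xi'\rangle=\langle\Xi\rangle$. Indeed, the columns of periods 1 and 2 contribute nothing to either side, and $\sigma$ carries the later $\beta_j$ to their copies. Repeating the shift produces a design that lives on $[3,N]$. This proves the claim.

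Now take any finite Eulerian submatrix of $A$, and let $\Xi$ be evaluation at its incidence vector. By lemma 2.3, $\langle\Xi\rangle$ is half the sum of its entries, modulo 2. That sum is therefore a multiple of 4. By theorem 2.2, every truncation of $A$ is totally unimodular. □

**Corollary 4.5** *Given the blocks of a stationary staircase matrix, one can decide in polynomial time whether it is totally unimodular. If it is not, one can find in polynomial time a square submatrix with determinant other than $0,\pm1$.*

**Proof:** The matrix $A^{N(n)}$ has at most $nN(n)$ rows and columns. Check that its entries are $0,\pm1$, and apply the linear system of theorem 3.7 or the algorithm of Truemper (1990). If the test fails, delete rows and columns for as long as it still fails. What remains is the required submatrix. □

## 5 Integer extreme points of stationary systems

### 5.1 A polynomial time integrality test

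We give $\mathbb R^\infty$ the product topology. The implication from (i) to (iii) below is the integrality theorem of Cross, Romeijn, and Smith (1997), with the assumptions of compactness and extendability removed. Its proof does not use stationarity.

**Theorem 5.1** *For a stationary staircase matrix $A$ of size $n$, the following statements are equivalent, and they can be decided in polynomial time.*

*(i) $A$ is totally unimodular.*

*(ii) $A^{N(n)}$ is totally unimodular.*

*(iii) For all $b',b,\bar x$ with integer or infinite components, every extreme point of*

$$S=\{x\in\mathbb R^\infty:b'\le Ax\le b,\ 0\le x\le\bar x\}$$

*is integer valued.*

*(iv) For every integer vector $b$, every extreme point of $\{x\in\mathbb R^\infty:Ax\le b,\ x\ge0\}$ is integer valued.*

**Proof:** Theorem 4.4 and corollary 4.5 deal with (i) and (ii), and (iv) is a special case of (iii).

Assume (i), and let $x^*$ be an extreme point of $S$. Let $B$ be the compact box $\lfloor x^*\rfloor\le x\le\lceil x^*\rceil$, and let $X$ be the closed set of integer points of $S\cap B$. Take a continuous linear functional $f$. It depends on finitely many coordinates.

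For large $N$, the constraints of the first $N$ periods and the bounds of $B$ define a finite dimensional polytope with integer vertices (Hoffman and Kruskal, 1956). One of these vertices has $f\ge f(x^*)$. Extend it by the later components of $\lfloor x^*\rfloor$. As $N\to\infty$, a subsequence of these points converges to a point of $X$ with $f\ge f(x^*)$.

By separation, $x^*$ lies in the closed convex hull of $X$. This hull is a compact subset of $S$, so $x^*$ is one of its extreme points. By Milman's theorem, the extreme points of a compact closed convex hull of a closed set belong to that set (Rudin, 1991, theorem 3.25). Hence $x^*\in X$, which proves (iii).

Suppose that (i) fails, so that some $A^N$ is not totally unimodular. By the Hoffman–Kruskal theorem, there is an integer vector $b^N$ for which $\{x\ge0:A^Nx\le b^N\}$ has a fractional vertex. Extend this vertex by zeros to a point $x^*$, and put $b_i=\lceil(Ax^*)_i\rceil$ for the later rows. If $x^*$ is the midpoint of two feasible points, both vanish after period $N$, so both equal $x^*$. Thus (iv) fails. □

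### 5.2 An application to production planning

Consider the following model with several products, stocks $s_t$ and activity levels $p_t$, where $s_0=0$ and $p_0=0$:

$$\min\sum_{t=1}^\infty\alpha^{t-1}k_t(p_t,s_t)$$

subject to

$$\begin{aligned}
s_{t-1}+G_0p_t+G_1p_{t-1}-s_t&=d_t, & t&=1,2,\ldots\\
Hp_t&\le r_t, & t&=1,2,\ldots\\
0\le p_t\le\bar p_t,\quad 0\le s_t&\le\bar s_t, & t&=1,2,\ldots
\end{aligned}$$

The integer matrices $G_0,G_1,H$ describe a fixed technology. The demands $d_t$, resources $r_t$, finite bounds and costs may vary with time. We assume that $\alpha>0$, that each $k_t$ is continuous and concave, and that $\sum_t\alpha^{t-1}\max|k_t|<\infty$, with the maxima taken over the boxes. The constraint matrix is a stationary staircase matrix.

**Corollary 5.2** *If this matrix passes the polynomial time test of corollary 4.5, then every feasible instance with integer demands, resources and bounds has an integer valued optimal plan.*

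**Proof:** The feasible set is compact and convex, and the objective is continuous and concave. By Bauer's Minimum Principle some extreme point is optimal. It is integer valued by theorem 5.1. □

### 5.3 Limits of the horizon theorem

In the following examples every row has two nonzero entries and is regarded as an edge between two columns. If the resulting graph is a forest, the matrix is totally unimodular. If it has a cycle with exactly one row of type $(1,1)$ and all others of type $(1,-1)$, then that cycle has determinant $\pm2$.

We first show that the horizon must grow with the size.

**Lemma 5.3** *For each $p\ge1$ there is a stationary staircase matrix $A$ of size $2p+3$ such that $A^p$ is totally unimodular and $A^{p+1}$ is not.*

**Proof:** Take columns $x_{t,0},\ldots,x_{t,p}$ and the row $x_{t,0}+x_{t,p}$ in every period. For $t\ge2$, add the rows $x_{t,0}-x_{t-1,0}$ and $x_{t,i}-x_{t-1,i-1}$ for $1\le i\le p$. The graph on the first $p$ periods is a forest. In period $p+1$, the two paths from $x_{1,0}$ to $x_{p+1,0}$ and $x_{p+1,p}$ are joined by a row of type $(1,1)$. □

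Finite horizon models often carry terminal constraints. Given a stationary staircase matrix $A$ and a fixed block of rows on the columns of one period, let $\widehat A^N$ be $A^N$ with this block attached to period $N\ge2$. Theorem 4.4 has no analogue for these matrices.

**Theorem 5.4** *It is coNP-hard to decide whether $\widehat A^N$ is totally unimodular for all $N\ge2$. The least $N$ for which it is not can be superpolynomial in the size of the blocks.*

**Proof:** Take moduli $m_1,\ldots,m_k$ and sets of residues $F_l\subseteq\mathbb Z/m_l\mathbb Z$. For each $l$, period $t$ has a column $w^l_t$ and columns $x^l_{t,i}$ for $i\in\mathbb Z/m_l\mathbb Z$. The rows are:

* in period 1, the rows $w^l_1-x^{l+1}_{1,0}$ for $l<k$, and the row $w^k_1+x^1_{1,0}$;
* in period $t\ge2$, the rows $x^l_{t,i+1}-x^l_{t-1,i}$ and $w^l_t-w^l_{t-1}$;
* in the terminal block, the rows $x^l_{N,i}-w^l_N$ for $i\in F_l$.

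The path starting at $x^l_{1,0}$ ends at $x^l_{N,N-1}$. The other $x$-paths have a free end and lie on no cycle. So the graph has a cycle exactly when $N-1$ belongs to $F_l$ modulo $m_l$ for every $l$. That cycle contains one row of type $(1,1)$.

Let the $m_l$ be the first $k$ primes, with $F_l=\{0\}$. The first failure is at $N=1+\prod_lm_l$, while the blocks have size $O(\sum_lm_l)$. This proves the second claim.

For the first claim we use the encoding of Stockmeyer and Meyer (1973). Assign the first primes to the variables of a 3-CNF formula, and regard a variable as true when its prime divides $N-1$. For clause $l$, let $m_l$ be the product of the primes of its variables, and let $F_l$ be the set of residues that satisfy it. The blocks have polynomial size. By the Chinese remainder theorem, some $\widehat A^N$ fails to be totally unimodular exactly when the formula is satisfiable. □

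The linear lower bound of lemma 5.3 is far below the polynomial $N(n)$. We do not know whether a horizon linear in $n$ always suffices.
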